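# The Population Value of Mutual Nearest Neighbors: Probe Priors and a Hilbert–Schmidt Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual Nearest Neighbors (MutualNN) supplies much of the evidence that neural representations converge, but its infinite-sample value has not been identified. We show that this value is governed by the overlap of two *probe priors*, the laws of the decision boundaries of random linear classifiers on the two representations. For smooth nonlinear encoders and smooth data of finite or infinite dimension, this overlap is an upper bound on population MutualNN. It is the exact value for all jointly Gaussian representations and for a class of nonlinear encoders of log-concave data. When the neighborhood size grows sublinearly, the overlap is one minus the total variation distance between the priors. A dichotomy follows: in infinite dimension the population score is zero unless the two local metrics agree up to scale and a Hilbert–Schmidt perturbation. Nonlinearity adds a second threshold. For Gaussian data with eigenvalues $i^{-\alpha}$, the same conformal encoder has population score $1$ if $\alpha>2$ and $0$ if $\alpha<2$. We also prove consistency on all separable spaces, show that the population value fails to exist for generic couplings, and compute it for piecewise analytic networks whose inputs have a density.

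## 1 Introduction

MutualNN is the average fraction of nearest neighbors that two representations share (Huh et al., 2024). It depends strongly on the sample size. Koepke et al. (2026) report a vision–language score of $0.135$ on a gallery of 1,024 points and $0.008$ on a gallery of 15 million.

Anonymous (2027) argues that the proper target of an alignment study is the *population similarity*, the limit of the expected score. For ordinal indices and kernel alignment, that paper identifies the limit and proves consistency. For MutualNN, it obtains existence by assuming that the expected score is eventually monotone, and it rules out distribution-free rates. It leaves open whether the limit always exists, whether the empirical score approaches it, and what it measures.

The last question is hardest in infinite dimension, the natural model for representations with power-law spectra. There the data have no density, and a small ball constrains more and more coordinates as it shrinks. Our contributions are:

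1. **Consistency and Existence.** The score concentrates around its mean on all separable spaces, but the mean generically has no limit (Theorem 1). For finite-dimensional networks the limit exists and is explicit (Theorem 2).
2. **A Ceiling in Every Dimension.** The overlap of the probe priors bounds the population score, with no independence or spectral assumption (Theorem 3).
3. **The Exact Value.** The ceiling is attained for all jointly Gaussian pairs and for nonlinear encoders of log-concave product data with $\sum_i\sqrt{\lambda_i}<\infty$, where the $\lambda_i$ are the variances (Theorem 4).
4. **Two Thresholds.** Positivity is decided by a Hilbert–Schmidt condition (Corollary 1), and the spectral exponent in Theorem 4 is sharp (Theorem 5).

## 2 Related Work

**Neighborhood Metrics.** Soares et al. (2026) introduce the ordinal indices TSI and QSI, and Gröger et al. (2026) compute the null baseline of MutualNN. Shi et al. (2026, Conjecture D.1) conjecture that neighborhood agreement tends to $1$ for smooth embeddings with conformal pullback metrics. For MutualNN and tie-free data with a density on a finite-dimensional manifold, this follows from Theorem 2. Theorem 5 shows that the infinite-dimensional analogue is false.

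**Comparing Priors.** Schütt (2024) proposes comparing representations through the prior predictive distributions of linear readouts; see also arXiv:2612.24517. We show that a comparison of this kind arises as the limit of MutualNN. Our overlap $J_1$ is the probability Jaccard index of Moulton & Jiang (2018), and its Poisson construction also underlies Li & Anantharam (2021).

**Small Balls.** Li (1992) compares the masses of centered Gaussian small balls in two norms. Dereich (2003) studies random centers, and Mas (2012) studies the exponential variation of shifted small-ball probabilities, a property we also need in Lemma 4. MutualNN depends on the *intersection* of two such balls. To control it we adapt the uniform convexity argument of Gromov & Milman (1987), in the form given by Arias-de-Reyna et al. (1998), and apply a theorem of Milman (2009).

## 3 Notation and Background

Let $(X,Y)$ have law $\mathcal D$ on a product of separable metric spaces. Hilbert spaces carry their norm distance. Throughout, the neighborhood sizes satisfy
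$$k_N/N\to0,\qquad k_N\to k\in\mathbb N\cup\{\infty\}.$$

**Definition 1 (MutualNN).** Given $N$ independent pairs from $\mathcal D$, let $\mathrm{NN}_X(i)$ and $\mathrm{NN}_Y(i)$ index the $k_N$ nearest neighbors of pair $i$ in each space. Set
$$M_N=\frac1{Nk_N}\sum_{i=1}^N|\mathrm{NN}_X(i)\cap \mathrm{NN}_Y(i)|.$$
The population value is $M^*=\lim_N\mathbb EM_N$, when this limit exists.

**Assumption 1 (No ties).** Throughout, for $\mathcal D$-almost every $(x,y)$, the distances $d(x,X)$ and $d(y,Y)$ have no atoms.

**Definition 2 (Overlap).** Let probability measures $P,Q$ have densities $p,q$ with respect to $P+Q$. Draw a Poisson process of points $(\omega,t)$, $t>0$, with intensity $(P+Q)\otimes dt$. Rank the points once by $t/p(\omega)$ and once by $t/q(\omega)$. For finite $k$, $J_k(P,Q)$ is the expected fraction of the first $k$ points that the two rankings share. We put $J_\infty=1-\mathrm{TV}$. Two sub-probability measures are first completed by placing their missing masses at two distinct new points.

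Lemma 1 shows that
$$\frac{J_\infty}{2-J_\infty}\le J_k\le J_\infty. \tag{1}$$
Thus $J_k=0$ exactly for mutually singular measures.

**Definition 3 (Probe prior).** For a finite or infinite positive semidefinite matrix $K$, let $\Pi_K$ be the law of the ray $\mathbb R_+\xi$, where $\xi\sim N(0,K)$. Suppose $X=f(Z)$ and $Y=g(Z)$, where $Z$ lies in a Hilbert space with orthonormal basis $(e_i)$. Define
$$K(z)_{ij}=\langle Df(z)e_i,Df(z)e_j\rangle,\qquad L(z)_{ij}=\langle Dg(z)e_i,Dg(z)e_j\rangle.$$
The probe priors at $z$ are $\Pi_X(z)=\Pi_{K(z)}$ and $\Pi_Y(z)=\Pi_{L(z)}$.

A linear probe $\langle w,f(\cdot)\rangle$ with isotropic Gaussian weights has gradient $N(0,K(z))$ at $z$. So $\Pi_X(z)$ is the law of the orientation of its decision boundary through $z$.

## 4 MutualNN at the Population Level

### 4.1 Consistency & Existence

**Theorem 1 (Consistency and Generic Non-Existence).** *For every $\mathcal D$, $\operatorname{Var}M_N\to0$. Hence $M_N\to M^*$ in probability whenever $M^*$ exists. However, among couplings of two uniform laws on $[0,1]$ with the weak topology, a dense $G_\delta$ set satisfies $\liminf\mathbb EM_N=0$ and $\limsup\mathbb EM_N=1$.*

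Existence therefore needs some regularity. In finite dimension little is required, and the encoders need not be injective.

**Theorem 2 (Finite Dimension).** *Let $X,Y$ take values in Euclidean spaces. Suppose $\mathcal D=\sum_j\mathcal D_j$, a countable sum in which $\mathcal D_j$ has a density on a $C^1$ submanifold $\Gamma_j$ on which both coordinate projections have constant rank. At $(x,y)\in\Gamma_j$, let $K,L$ be the Gram matrices of the two projections on the tangent space, and put*
$$p_X=\mathbb P(X=x\mid Y=y),\qquad p_Y=\mathbb P(Y=y\mid X=x).$$
*Then*
$$M^*=\sum_j\int J_k(p_X\Pi_K,\;p_Y\Pi_L)\,d\mathcal D_j .$$

The hypothesis holds if the input has a density and both encoders are real-analytic on an open set of full measure. Indeed, the ranks of $Df$, $Dg$ and $D(f,g)$ are then locally constant off a null set, and the constant rank theorem applies. This covers networks built from ReLU, GELU, softmax and normalization layers. See Appendices C.1 and C.2 for the proofs.

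### 4.2 A Ceiling in Every Dimension

Let $Z$ have law $\mu$ on a separable Hilbert space $\mathcal Z$, and let $\mathcal Z_n=\operatorname{span}(e_1,\dots,e_n)$. Let $f,g$ be $C^2$ maps into Hilbert spaces.

**Assumption 2 (Smooth data and encoders).** For $\mu$-almost every $z$ and every $n$:

1. Near $z$ we can write $\mu=p(v,w)\,dv\,\nu(dw)$ on $\mathcal Z_n\times\mathcal Z_n^\perp$, where $\nu$ is $\sigma$-finite and $p\to1$ at $z$.
2. The ranks of $Df|_{\mathcal Z_n}$ and $Dg|_{\mathcal Z_n}$ are constant near $z$.
3. If $f(z')\to f(z)$ and $g(z')\to g(z)$, then $z'\to z$.

Condition 1 holds for products of almost everywhere continuous densities. It also holds for any bounded data plus arbitrarily small, independent, nondegenerate Gaussian noise with eigenbasis $(e_i)$. In that case the conditional density of $v$ given $w$ is locally log-Lipschitz, uniformly in $w$, and its value at $v=z_{\le n}$ can be absorbed into $\nu$.

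**Theorem 3 (Probe-Prior Ceiling).** *Under Assumption 2,*
$$\limsup_{N\to\infty}\mathbb EM_N\le\mathbb E\,J_k\big(\Pi_X(Z),\Pi_Y(Z)\big).$$

See Appendix C.3 for the proof.

### 4.3 The Exact Value

Call $X\in\ell^2$ a *log-concave product* if its coordinates are independent and have even log-concave densities, with variances $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_i\lambda_i<\infty$. Gaussian, Laplace and uniform principal components are examples.

**Theorem 4 (Population MutualNN Is the Overlap of Probe Priors).** *The convergence*
$$M_N\longrightarrow M^*=\mathbb E\,J_k\big(\Pi_X(Z),\Pi_Y(Z)\big)\qquad\text{in }L^2$$
*holds in each of the following cases.*

*(a) $(X,Y)$ is jointly Gaussian in Hilbert spaces of any dimension. Here $Z$ is the centered pair on its support, $(e_i)$ is its covariance eigenbasis, and $f,g$ are the coordinate projections.*

*(b) $Z=X$ is a log-concave product and $Y=g(X)$, with $g$ bounded and linear.*

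*(c) $Z=X$ is a log-concave product with $\sum_i\sqrt{\lambda_i}<\infty$, and $Y=g(X)$. Here $g$ is $C^2$ and a homeomorphism onto its image, $Dg$ is everywhere injective, and $Dg$, $D^2g$ are bounded.*

See Appendix C.4 for the proof.

**When Is the Population Score Positive?** In infinite dimension the answer is a Feldman–Hájek condition.

**Definition 4 (HS-conformality).** Let $\dim\mathcal Z=\infty$. The encoders are *HS-conformal at $z$* if $Df(z)$ is injective on $\bigcup_n\mathcal Z_n$ and, for all $v$ in this union,
$$c\,|Dg(z)v|^2=\langle Df(z)v,(I+T)Df(z)v\rangle .$$
Here $c>0$, and $T=T(z)$ is a symmetric Hilbert–Schmidt operator on the closure of the range of $Df(z)$, with $I+T$ boundedly invertible. At all other points we set $\|T(z)\|_{HS}=\infty$.

**Corollary 1 (Hilbert–Schmidt Dichotomy).** *Let $\dim\mathcal Z=\infty$. Under Assumption 2, if the encoders are almost nowhere HS-conformal, then $M^*$ exists and equals $0$. In the settings of Theorem 4, $M^*>0$ if and only if they are HS-conformal with positive probability, and*
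$$\tfrac1{100}\,\mathbb E\min(1,\|T\|_{HS})\le1-M^*\le3\,\mathbb E\min(1,\|T\|_{HS}).$$

For linear encoders the criterion gives every direction the same weight, however little variance it carries. For nonlinear encoders the spectrum matters.

**Theorem 5 (The Spectral Threshold Is Sharp).** *Let $X$ be centered Gaussian with $\lambda_i=i^{-\alpha}$, and let $Y$ be its stereographic projection,*
$$Y=\frac{(2X,\ |X|^2-1)}{1+|X|^2}.$$
*The two probe priors coincide at every point. Nevertheless, $M^*=1$ for $\alpha>2$ and $M^*=0$ for $1<\alpha<2$.*

See Appendices C.5 and C.6 for the proofs.

## 5 Worked Examples

**A Moderate Stretch.** Let $X$ have any density on $\mathbb R^{768}$, and let $Y$ double half of its coordinates. Theorem 2 and Lemma 2(b) give $M^*\le(9/8)^{-192}<2\cdot10^{-10}$. For isotropic $X$, the linear CKA of this pair is $5/\sqrt{34}\approx0.86$.

**An Arbitrarily Small Distortion.** Let $X$ be a log-concave product and $Y_i=(1+\varepsilon i^{-\beta})X_i$, with $\varepsilon,\beta>0$. Then $M^*>0$ exactly when $\beta>1/2$. For $\beta\le1/2$, population TSI and QSI tend to $1$ as $\varepsilon\to0$, while population MutualNN stays at $0$.

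**Tail Bounds from Derivatives.** The average of $J_k(\Pi_X(z_i),\Pi_Y(z_i))$ over the sample is a mean of independent $[0,1]$-valued variables. Both of its tails are therefore bounded by $\exp(-2N\varepsilon^2)$. In the settings of Theorem 4 it estimates $M^*$, so the comparison test of Anonymous (2027) applies whenever this average can be evaluated.

## 6 Conclusion

In the models above, population MutualNN measures how hard it is to tell which of two representations produced a random linear classifier. In infinite dimension this is a demanding notion of alignment. Representations can agree on nearly all distance comparisons and still have population score zero. A score that collapses with gallery size therefore need not indicate a large geometric difference.

# Appendix

Appendix A lists limitations. Appendix B collects tools and two general lemmas. Appendix C proves the results of the main text, and Appendix D proves four small-ball lemmas used there.

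## A Limitations

The results are asymptotic and give no rate in $N$. They exclude data with ties, such as repeated captions. In infinite dimension, positive limits are identified only in the settings of Theorem 4, and Theorem 5 shows that some restriction is necessary. We do not treat the critical exponent $\alpha=2$, and we report no experiments.

## B Preliminaries and Notation

The symbol $\lesssim$ hides a universal constant.

### B.1 Cited Tools

- **(T1) Besicovitch** (Mattila, 1995). For a finite Borel measure on $\mathbb R^d$, the averages of an integrable function over shrinking balls centered at $x$ converge to its value at $x$, for almost every $x$.
- **(T2) Anderson (1955).** For origin-symmetric convex sets, $\operatorname{vol}(A\cap(A'+y))\le\operatorname{vol}(A\cap A')$.
- **(T3) Feldman–Hájek** (Bogachev, 1998). If $T$ is symmetric Hilbert–Schmidt and $I+T$ is positive and boundedly invertible, then $\gamma=N(0,I)$ and $\gamma_T=N(0,I+T)$ are equivalent on $\mathbb R^{\mathbb N}$.
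- **(T4) Devroye et al. (2018, Theorem 1.1).** In finite dimension, $\mathrm{TV}(\gamma,\gamma_T)$ lies between $\frac1{100}$ and $\frac32$ times $\min(1,\|T\|_{HS})$.
- **(T5) Borell (1974).** The law $\mu$ of a log-concave product satisfies $\mu(sA+(1-s)A')\ge\mu(A)^s\mu(A')^{1-s}$ for compact $A,A'$ and $s\in(0,1)$. Its restrictions to closed convex sets have log-concave finite-dimensional marginals.
- **(T6) Milman (2009, Theorem 1.5).** Suppose a log-concave probability density on $\mathbb R^n$ satisfies $\mathbb E|\psi-\mathbb E\psi|\le s$ for all 1-Lipschitz $\psi$. Then $\operatorname{Var}\psi\lesssim s^2\,\mathbb E|\nabla\psi|^2$ for all locally Lipschitz $\psi$.
- **(T7) Efron–Stein** (Boucheron et al., 2013). For a function $M$ of independent inputs, $\operatorname{Var}M\le\sum_i\mathbb E(M-M^{(i)})^2$ whenever $M^{(i)}$ does not depend on input $i$.
- **(T8) Resnick (1987, Proposition 3.21).** If $nP_n\to\nu$ vaguely, the point process of $n$ independent draws from $P_n$ converges to the Poisson process with intensity $\nu$.

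### B.2 From Balls to Neighbors

Put
$$\Lambda_{P,Q}(a,b)=\int\min(a\,dP,b\,dQ)=\inf_A\,[aP(A)+bQ(A^c)].$$
This function is monotone and 1-homogeneous, and $\Lambda_{P,Q}(1,1)=J_\infty(P,Q)$. As an infimum of linear functions, it satisfies
$$\int\Lambda\big(a(w),b(w)\big)\,d\nu\le\Lambda\Big(\int a\,d\nu,\int b\,d\nu\Big). \tag{2}$$
Its values on an increasing sequence of $\sigma$-fields decrease to its value on the $\sigma$-field they generate.

Fix an *anchor* $(x,y)$. Let $B_X(s)$ be the event that $X$ lies in the smallest closed ball around $x$ of probability $s$, and define $B_Y(t)$ likewise. For almost every anchor the radii tend to $0$ with $s,t$, and
$$C(s,t)=\mathcal D\big(B_X(s)\cap B_Y(t)\big)$$
is a copula. Draw $N-1$ independent pairs $(U_j,V_j)$ from $C$. Let $s_N(C)$ be the expected fraction of indices shared by the $k_N$ smallest $U_j$ and the $k_N$ smallest $V_j$. Then $\mathbb EM_N$ is the average of $s_N(C)$ over anchors.

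**Lemma 1.** *Let $h=k_N/(N-1)$. If $C(ha,hb)/h\to\Lambda_{P,Q}(a,b)$ for all rational $a,b>0$, then $s_N(C)\to J_k(P,Q)$. If only $\limsup C(ha,hb)/h\le\Lambda_{P,Q}(a,b)$, then $\limsup s_N(C)\le J_k(P,Q)$. Both statements hold along subsequences. Moreover, (1) holds.*

*Proof.* Write $n=N-1$. Copulas are 1-Lipschitz in each variable, so the hypotheses hold locally uniformly in $(a,b)$.

The set of the $k_N$ smallest $U_j$ differs from $\{j:U_j\le h\}$ by $|\mathrm{Bin}(n,h)-k_N|$ indices. Hence $|s_N(C)-C(h,h)/h|\le2/\sqrt{k_N}$, which settles $k=\infty$.

Let $k$ be finite. By (T8), the points $(nU_j,nV_j)$ converge on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ to the points $(t/p,t/q)$ of Definition 2, whose intensity gives $[0,a]\times[0,b]$ mass $\Lambda_{P,Q}(a,b)$. The limit has no ties among finite coordinates, so the shared fraction converges. This proves the first statement.

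For the second, let $C'$ be the copula of $(\min t/p,\min t/q)$. These minima have joint survival function $\exp(-a-b+\Lambda_{P,Q}(a,b))$, so $C'(ha,hb)/h\to\Lambda_{P,Q}(a,b)$. Change the laws of the $n$ pairs from $C$ to $C'$ one at a time. Condition on the other pairs, and let $s,t$ be their $k$-th smallest first and second coordinates. As a function of the remaining pair $(u,v)$, the shared count is the sum of a function of $u$, a function of $v$, and
$$(1+\iota)\,\mathbf 1\{u<s,\ v<t\},$$
where $\iota$ indicates that $s$ and $t$ belong to the same pair. Since $C$ and $C'$ have the same marginals,
$$s_N(C)-s_N(C')\le2\max\,\mathbb E\big[(C-C')_+(s,t)/h\big],$$
with the maximum taken over the $n$ steps. The integrand is at most $s/h$, and $s/h$, $t/h$ have second moments at most $2$. Local uniformity now sends the right side to $0$.

In particular, $J_k$ is monotone in $\Lambda$. Let $\theta=J_\infty$, so that $\Lambda_{P,Q}(a,b)\ge\theta\min(a,b)$. The latter function corresponds to a shared Poisson stream of rate $\theta$ and two private streams of rate $1-\theta$. Each of the first $k$ points of their union is shared with probability $\theta/(2-\theta)$. This gives the lower bound in (1).

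For the upper bound, the first $k$ marks in the two rankings have laws $P$ and $Q$. Count shared points in $A$ through the first ranking and those in $A^c$ through the second. This gives $J_k\le P(A)+Q(A^c)$ for every $A$. ∎

### B.3 Ellipsoids and Probe Priors

Write $K_n$ for the leading $n\times n$ block of $K$. Represent each nonzero ray by the vector whose first nonzero coordinate has modulus $1$. This commutes with truncation, so
$$\Lambda_{\Pi_{L_n},\Pi_{K_n}}\downarrow\Lambda_{\Pi_L,\Pi_K}. \tag{3}$$
For a finite positive definite $K$, let $\mathcal E_K(a)$ be the sublevel set of $\langle v,Kv\rangle$ with volume $a$.

**Lemma 2.** *Let $K,L$ have positive definite leading blocks.*

*(a) In finite dimension, $\operatorname{vol}(\mathcal E_K(a)\cap\mathcal E_L(b))=\Lambda_{\Pi_L,\Pi_K}(a,b)$.*

*(b) In finite dimension, $J_\infty(\Pi_K,\Pi_L)\le\prod_i\cosh(\ell_i/2)^{-1/2}$, where the $\ell_i$ are the log-eigenvalues of $K^{-1}L$ minus their mean.*

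*(c) In infinite dimension, apply Gram–Schmidt to make $K=I$. Then $\Pi_K,\Pi_L$ are not mutually singular if and only if $cL=I+T$ for some $c>0$ and some $T$ as in (T3). In that case $\Lambda_{\Pi_L,\Pi_K}=\Lambda_{\gamma_T,\gamma}$, and this function does not depend on the orthonormal basis.*

*Proof.* (a) In polar coordinates, the part of $\mathcal E_K(a)$ in a set of directions has volume $a$ times the $\Pi_{K^{-1}}$-measure of that set. So the intersection has volume $\Lambda_{\Pi_{K^{-1}},\Pi_{L^{-1}}}(a,b)$. Write $K=AA^\top$ and $L=ADA^\top$ with $D$ diagonal. The map $AD^{1/2}A^\top$ sends $N(0,K^{-1})$ to $N(0,L)$ and $N(0,L^{-1})$ to $N(0,K)$.

(b) Rescale $L$ so that $\det L=\det K$. The two unit ellipsoids then have equal volume. Their intersection lies in $\{\langle v,(K+L)v\rangle\le2\}$, whose relative volume is the stated product.

(c) A triangular change of coordinates acts bijectively on rays and preserves $\Lambda$. Suppose $J_\infty>0$. By (3) and (b), the sums $\sum_i\log\cosh(\ell_i/2)$ for the leading blocks are bounded in $n$. So there are $c_n>0$ and $A<\infty$ such that $\|c_nL_n-I\|_{HS}\le A$ and $c_nL_n\succeq I/A$. The $(1,1)$ entry shows that $(c_n)$ has a limit point $c\in(0,\infty)$. Passing to the limit on each fixed block gives $\|cL-I\|_{HS}\le A$ and $cL\succeq I/A$.

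Conversely, let $cL=I+T$. By (T3), $n^{-1}\sum_{i\le n}\xi_i^2\to1$ almost surely under both $\gamma$ and $\gamma_T$. So the ray of $\xi$ determines $\xi$, and $\Lambda_{\Pi_L,\Pi_K}=\Lambda_{\gamma_T,\gamma}>0$.

Finally, nondegenerate finite-dimensional Gaussians are continuous in total variation as functions of their covariance. Thus $\Lambda_{\gamma_T,\gamma}$ is the infimum of the corresponding quantities over all finite-dimensional subspaces of $\ell^2$. This description involves no basis. ∎

## C Proofs

### C.1 Proof of Theorem 2

By Lemma 1 and the symmetry of $J_k$, it suffices to show that, for $\mathcal D_j$-almost every anchor,
$$C(ha,hb)/h\to\Lambda_{\Pi_L,\Pi_K}(p_Ya,\,p_Xb)\qquad(h\to0). \tag{4}$$
Let $d=\dim\Gamma_j$. We may assume $d\ge1$, since $\mathcal D$ has no atoms.

*A projection has rank below $d$.* Suppose it is the projection to $X$. Apply (T1) to $x\mapsto\mathbb P(Y\in O\mid X=x)$, for each $O$ in a countable base of open sets. For almost every anchor,
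$$\limsup_{h\to0} C(ha,hb)/h\le a\inf_{O\ni y}\mathbb P(Y\in O\mid X=x)=ap_Y.$$
The set $\{p_Y>0\}$ has countable sections over each $x$. By the constant rank theorem, the conditional laws of $\mathcal D_j$ given $X$ have no atoms. Hence $p_Y=0$ $\mathcal D_j$-almost everywhere, and (4) holds.

*Both projections have rank $d$.* Cover $\Gamma_j$ by countably many open pieces on which both projections are bi-Lipschitz. In one piece, take the set where $\mathcal D_j$ has positive density, and remove a volume-null set carrying the singular part of $\mathcal D|_{\Gamma_j}$. Call the result $E$. By (T1), almost every anchor in $E$ has three properties.

- It is a Lebesgue point of the density of $\mathcal D|_E$, with positive value.
- The ball of radius $\rho$ around it has mass $o(\rho^d)$ outside $E$.
- $\mathcal D(E\cap B_X(s))/s\to\mathcal D(E\mid X=x)>0$, and likewise for $Y$.

The sections of $E$ are single points, so the last two limits are $p_Y$ and $p_X$. Thus $B_X(ha)$ and $B_Y(hb)$ cut $E$ in sets of mass $(p_Ya+o(1))h$ and $(p_Xb+o(1))h$. By the first property, both radii have order $h^{1/d}$, and these sets are asymptotically concentric $K$- and $L$-ellipsoids of constant density. By the second, $B_X(ha)\cap B_Y(hb)$ has mass $o(h)$ outside $E$. Lemma 2(a) gives (4). ∎

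### C.2 Proof of Theorem 1

Let $M^{(i)}$ be the score after deleting pair $i$, with the same $k_N$ and the same normalization $1/(Nk_N)$. Put $\deg_X(i)=\#\{j:i\in\mathrm{NN}_X(j)\}$. Then
$$|M_N-M^{(i)}|\le\frac{k_N+\deg_X(i)+\deg_Y(i)}{Nk_N}.$$
Let $q_X=\mathbb P(\mathrm{NN}_X(1)\cap\mathrm{NN}_X(2)\ne\emptyset)$. Double counting gives
$$\mathbb E\sum_i\deg_X(i)^2=\mathbb E\sum_{j,l}|\mathrm{NN}_X(j)\cap\mathrm{NN}_X(l)|\le Nk_N+N^2k_Nq_X.$$
By (T7), $\operatorname{Var}M_N\le9/N+3(q_X+q_Y)$.

By separability, $X_1$ and $X_2$ almost surely lie in the support of their law. Since $k_N=o(N)$, their neighbor radii tend to $0$ in probability. They are also almost surely distinct. So $q_X\to0$, and likewise $q_Y\to0$.

The couplings of two uniform laws form a compact metrizable space. Each $\mathbb EM_N$ is continuous on it, because ties have probability zero under every coupling. Couplings given by piecewise isometric bijections are dense (Mikusiński et al., 1992), and they have $M^*=1$ by Theorem 2. Couplings with a density are dense, by averaging over a fine grid, and they have $M^*=0$ by Theorem 2. Hence, for each $j$, the sets
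$$\{\mathbb EM_N>1-1/j\text{ for some }N\ge j\},\qquad\{\mathbb EM_N<1/j\text{ for some }N\ge j\}$$
are open and dense. Baire's theorem completes the proof. ∎

### C.3 Proof of Theorem 3

Fix a typical anchor $z$, an integer $n$, and $a,b>0$. By condition 3, the set $I_h=B_X(ha)\cap B_Y(hb)\subset\mathcal Z$ shrinks to $z$ as $h\to0$. We show that
$$\limsup_{h\to0}\mu(I_h)/h\le\Lambda_{\Pi_{L_n},\Pi_{K_n}}(a,b), \tag{5}$$
and that the left side is $0$ if $K_n$ or $L_n$ is singular. The theorem then follows from (3), Lemma 1 and Fatou's lemma.

**Nonsingular blocks.** Fix $\varepsilon\in(0,1)$, and put $\phi(z')=|f(z')-f(z)|^2$. Choose a product of closed balls around $z$ in $\mathcal Z_n\times\mathcal Z_n^\perp$ on which $|p-1|\le\varepsilon$ and
$$2(1-\varepsilon)K_n\preceq\nabla_v^2\phi\preceq2(1+\varepsilon)K_n,$$
together with the analogous bounds for $g$ and $L_n$. Within this product, let $a(w)$ and $b(w)$ be the volumes of the $w$-slices of $B_X(ha)$ and $B_Y(hb)$.

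A slice that meets $I_h$ contains a point close to $z$, where $\nabla_v\phi$ is small. By strong convexity, the minimizer of $\phi(\cdot,w)$ is close to that point, and so is interior for small $h$. Taylor expansion at the minimizer places the slice of $B_X(ha)$ between two concentric $K_n$-ellipsoids. Their diameters tend to $0$, and their volume ratio is
$$\kappa=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{n/2}.$$
So this slice lies in a translate of $\mathcal E_{K_n}(\kappa a(w))$. Similarly, the slice of $B_Y(hb)$ lies in a translate of $\mathcal E_{L_n}(\kappa b(w))$. By (T2), Lemma 2(a) and (2),
$$\mu(I_h)\le(1+\varepsilon)\kappa\int\Lambda_{\Pi_{L_n},\Pi_{K_n}}\big(a(w),b(w)\big)\,d\nu\le\frac{1+\varepsilon}{1-\varepsilon}\,\kappa\, h\,\Lambda_{\Pi_{L_n},\Pi_{K_n}}(a,b).$$
Letting $\varepsilon\to0$ gives (5).

**A singular block.** Suppose $K_n(z)v=0$ with $v\neq0$. By condition 2, projecting $v$ onto $\ker K_n(z')$ defines a nonvanishing $C^1$ vector field near $z$. Its flow $\Phi_t$ preserves both $f$ and the slices.

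For small $t_0$, the points $\Phi_t(z)$, $0\le t\le t_0$, are distinct. By condition 1, each of these maps also reduces the mass of sets near $z$ by a factor of at most $2$. Fix an integer $j$. For small $h$, the sets $\Phi_{it_0/j}(I_h)$, $1\le i\le j$, are disjoint subsets of $B_X(ha)$. Hence $\mu(I_h)\le2ha/j$, and $j$ was arbitrary. ∎

### C.4 Proof of Theorem 4

We prove (b) and (c) together and then deduce (a). Assumption 2 holds in all three cases. By Theorem 1, it suffices to compute $\lim\mathbb EM_N$.

#### C.4.1 Small Balls of a Log-Concave Product

Write the coordinate densities as $e^{-V_i}$. Fix an anchor $x$ whose coordinates all lie in the interiors of their supports. Put $u=X-x$, and regard $\mu$ as the law of $u$.

The function $F(r)=\mu(|u|^2\le r)$ is continuous, positive for $r>0$, and log-concave by (T5). For $h<1/e$, define $r_h$ and $\Delta_h$ by
$$F(r_h)=h,\qquad F(r_h+\Delta_h)=eh.$$
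Both tend to $0$ with $h$. Log-concavity gives
$$F(r_h-y)\le he^{-y/\Delta_h}\qquad(y\ge0). \tag{6}$$
Let $P_h$ be $\mu$ conditioned on $B_X(h)$, and let $m_h$ be its mean. Put $w_i=1+|x_i|V_i'(|x_i|)$, using right derivatives. Integration by parts gives $\mathbb Ew_i\le2$ over random anchors.

The next four lemmas are proved in Appendix D.

**Lemma 3 (Poincaré inequality).** *Let $\phi$ be continuous on a closed ball $U$ centered at $0$, with $\phi-\sigma|\cdot|^2$ convex and $\sigma>0$. Let $A_t=\{u\in U:\phi(u)\le t\}$. Suppose $\mu(A_\rho)>0$ and $\mu(A_{\rho-\Delta})\le0.9\,\mu(A_\rho)$. Then $P=\mu(\cdot\mid A_\rho)$ satisfies*
$$\operatorname{Var}_P\psi\lesssim(\Delta/\sigma)\,\mathbb E_P|\nabla\psi|^2$$
*for every $C^1$ function $\psi$ with bounded gradient on $U$. In particular, $\|\operatorname{Cov}_P\|\lesssim\Delta/\sigma$.*

**Lemma 4 (Finitely many distorted coordinates).** *Let $S$ be a positive definite $n\times n$ matrix, and let $D(u)=\langle u_{\le n},Su_{\le n}\rangle+|u_{>n}|^2$. Define $\rho_h$ by $\mu(D\le\rho_h)=h$. As $h\to0$, for all $y\in\mathbb R$ and $a,b>0$,*
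$$\frac{\mu(D\le\rho_h+y\Delta_h)}h\to e^y,\qquad\frac{\mu(|u|^2\le r_{ha},\ D\le\rho_{hb})}h\to\Lambda_{N(0,S),N(0,I)}(a,b).$$
*In particular, $\Delta_h=o(r_h)$, and $\Delta_{Hh}\sim\Delta_h$, $r_{Hh}\sim r_h$ for fixed $H>0$.*

**Lemma 5 (Coordinates).** *For all $i$ and $h$, $\mathbb E_{P_h}u_i^2\lesssim\Delta_hw_i$. If $\sum_i\sqrt{\lambda_i}<\infty$, then $r_h^2=o(\Delta_h)$ for almost every anchor.*

Let $\mathcal A$ be the set of HS-conformal anchors, so that $c\,Dg^*Dg=I+T$ on $\mathcal A$. Let $T_n$ be the leading $n\times n$ block of $T$, extended by zero, and let $T_n'=T-T_n$.

**Lemma 6 (The mean displacement).** *In cases (b) and (c), for every $\varepsilon>0$ and a random anchor $x$,*
$$\lim_{n\to\infty}\ \sup_{h<1/e}\ \mathbb P\big(x\in\mathcal A,\ |T_n'm_h|^2>\varepsilon\Delta_h\big)=0.$$

#### C.4.2 Cases (b) and (c)

Anchors outside $\mathcal A$ have mutually singular priors, by Lemma 2(c) or because some $L_n$ is singular. They contribute $0$ by (5) and (3). For $x\in\mathcal A$, put
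$$D(u)=|u|^2+\langle u,T_nu\rangle,\qquad\psi(u)=c\,|g(x+u)-g(x)|^2,\qquad R=\psi-D.$$
Let $B_n(h)=\{D\le\rho_h\}$, a set of mass $h$. The key claim is
$$\lim_{n\to\infty}\limsup_{h\to0}\ \mathbb E\Big[\mathbf 1_{\mathcal A}\,\frac{\mu(B_n(h)\setminus B_Y(h))}h\Big]=0. \tag{7}$$

Fix $\eta\in(0,1/20]$, $\sigma\in(0,1/2]$ and $H\ge1$. Consider an anchor in $\mathcal A$ such that
$$I+T\succeq2\sigma I,\qquad\Lambda_{\gamma_T,\gamma}(H,1)>1-\eta. \tag{8}$$
By (T3), taking $\sigma$ small and $H$ large makes the excluded part of $\mathcal A$ arbitrarily improbable. Write $r,\Delta,\rho$ for $r_h,\Delta_h,\rho_h$. The symbols $O$ and $o$ refer to $h\to0$, with the anchor and $n$ fixed.

**Step 1: A variance estimate.** We have $\nabla R(u)=2T_n'u+O(|u|^2)$, and the error term vanishes in case (b). Put
$$\varepsilon_{n,h}=\|T_n'\|_{HS}^2+|T_n'm_{Hh}|^2/\Delta_{Hh}.$$
Suppose a probability measure $P$ has the following three properties, for some fixed $A\ge1$:

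- it is carried by $\{|u|^2\le O(r)\}$;
- its Poincaré constant is at most $A\Delta$;
- its mean is within $\sqrt{A\Delta}$ of $m_{Hh}$.

Then $\mathbb E_P|T_n'u|^2\le2|T_n'm_{Hh}|^2+3A\Delta\|T_n'\|_{HS}^2$. Using $r^2=o(\Delta)$ in case (c), we get
$$\operatorname{Var}_PR\lesssim A^2\varepsilon_{n,h}\Delta^2+o(\Delta^2).$$
We will only use this with $A\lesssim H/\sigma$. So there is $\varepsilon_0=\varepsilon_0(H,\sigma,\eta)>0$ such that, if $\varepsilon_{n,h}\le\varepsilon_0$ and $h$ is small,
$$\operatorname{Var}_PR\le\eta^3\Delta^2/H. \tag{9}$$
Assume both conditions in Steps 2 and 3.

**Step 2: $R$ is nearly constant on most of $B_n(h)$.** By (6) and Lemma 3, estimate (9) applies to $P_{Hh}$. Let $\bar R=\mathbb E_{P_{Hh}}R$, and define
$$\mathcal G=B_n(h)\cap B_X(Hh)\cap\{|R-\bar R|\le\eta\Delta\}.$$
Passing to marginals can only increase $\Lambda$. So Lemma 4 and (8) give $\mu(B_n(h)\setminus B_X(Hh))\le\eta h$ for small $h$. Chebyshev's inequality then gives
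$$\mu(\mathcal G)\ge(1-2\eta)h.$$

**Step 3: A $Y$-ball containing $\mathcal G$ has little extra mass.** Choose a fixed ball $U$ around $0$ on which $\psi-\sigma|\cdot|^2$ is convex. For $\tau\in[0,1]$, set
$$\phi_\tau=D+\tau(R-\bar R),\qquad E_\tau=\{u\in U:\phi_\tau(u)\le\rho+\eta\Delta\}.$$
Each $\phi_\tau-\sigma|\cdot|^2$ is convex on $U$. Since $\rho$, $\bar R$ and $\Delta$ are $O(r)$, we have
$$\mathcal G\subset E_\tau\subset\{|u|^2\le O(r)\}$$
uniformly in $\tau$. A level set of $\phi_\tau$ in $U$ meets each line parallel to $e_1$ at most twice, so it is null. Hence $\mu(E_\tau)$ is continuous in $\tau$.

We claim that
$$\mu(E_\tau)\le2h\quad\Longrightarrow\quad\mu(E_\tau)\le(1+8\eta)h. \tag{10}$$
Assume the left side. The points of $\mathcal G$ with $D>\rho-\Delta/2$ satisfy $\phi_\tau>\rho+\eta\Delta-\Delta$. By Lemma 4, their mass is at least
$$\big(1-2\eta-e^{-1/2}-o(1)\big)h\ge h/5\ge\mu(E_\tau)/10.$$
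So Lemma 3 applies to $P=\mu(\cdot\mid E_\tau)$.

Conditioning on an event of probability $q$ moves a mean by at most $(\|\operatorname{Cov}\|/q)^{1/2}$. Conditioning either $P$ or $P_{Hh}$ on $\mathcal G$ gives the same measure, and
$$P(\mathcal G)\ge0.45,\qquad P_{Hh}(\mathcal G)\ge0.9/H.$$
Thus the means of $P$ and $P_{Hh}$ differ by $\lesssim\sqrt{H\Delta/\sigma}$, and (9) applies to $P$.

Conditioning on $\mathcal G$ once more gives $|\mathbb E_PR-\bar R|\le2\eta\Delta$. By Chebyshev's inequality, $P(|R-\bar R|>3\eta\Delta)\le\eta$. All other points of $E_\tau$ satisfy $D\le\rho+4\eta\Delta$. Lemma 4 therefore gives
$$\mu(E_\tau)\le2\eta h+(e^{4\eta}+o(1))h\le(1+8\eta)h,$$
which proves (10).

Now $\mu(E_0)=(e^\eta+o(1))h<2h$ and $1+8\eta<2$. By continuity, (10) forces $\mu(E_1)\le(1+8\eta)h$.

Small sublevel sets of $\psi$ lie in $U$, by (8) in case (b) and by continuity of $g^{-1}$ in case (c). So $E_1$ is a $Y$-ball, and it is nested with $B_Y(h)$. Therefore
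$$\mu(B_n(h)\setminus B_Y(h))\le\mu(B_n(h)\setminus\mathcal G)+\mu(E_1\setminus B_Y(h))\le10\eta h.$$

**Step 4: Passing to the limit.** By Lemma 6 and $\|T_n'\|_{HS}\to0$, the probability that $x\in\mathcal A$ and $\varepsilon_{n,h}>\varepsilon_0$ tends to $0$ as $n\to\infty$, uniformly in $h$. The integrand in (7) is at most $1$. Let $h\to0$, then $n\to\infty$, then $\sigma\to0$ and $H\to\infty$, and finally $\eta\to0$. This proves (7).

The sets $B_n(hb)$ and $B_Y(hb)$ have equal mass, so
$$\big|C(ha,hb)-\mu(B_X(ha)\cap B_n(hb))\big|\le\mu(B_n(hb)\setminus B_Y(hb)).$$
Combining (7), Lemma 4 and Lemma 2(c),
$$C(ha,hb)/h\to\Lambda_{\gamma_T,\gamma}(a,b)=\Lambda_{\Pi_Y,\Pi_X}(a,b)\qquad\text{in }L^1(\mathcal A).$$
Every subsequence of sample sizes has a further subsequence along which this holds almost everywhere, for all rational $a,b$. Lemma 1 and bounded convergence finish cases (b) and (c).

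#### C.4.3 Case (a)

Here $K_n+L_n=I$, so the two kernels intersect trivially. If either block is singular, their ranges differ. One Gaussian then gives no mass to the range of the other, and the priors are mutually singular. Whenever the priors are mutually singular, Theorem 3 gives $M^*=0$, as required.

Otherwise all blocks are positive definite. If $\dim\mathcal Z<\infty$, Theorem 2 applies with $p_X=p_Y=1$. If $\dim\mathcal Z=\infty$, Lemma 2(c) gives
$$c\,|gv|^2=\langle fv,(I+T)fv\rangle$$
on $\bigcup_n\mathcal Z_n$, and hence on $\mathcal Z$ by continuity. So $Y$ has the same neighbors as $(I+T)^{1/2}X$. In its own eigenbasis, the centered $X$ is a log-concave product. Case (b), together with the basis independence in Lemma 2(c), gives the result. ∎

### C.5 Proof of Corollary 1

By the proof of Theorem 3, anchors with a singular block contribute $0$. By Lemma 2(c), so do all other anchors that are not HS-conformal. This proves the first statement.

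In the settings of Theorem 4, we saw that the priors are mutually singular at all such anchors. At an HS-conformal anchor, $J_\infty=1-\mathrm{TV}(\gamma,\gamma_T)>0$. By (1),
$$\mathrm{TV}(\gamma,\gamma_T)\le1-J_k\le2\,\mathrm{TV}(\gamma,\gamma_T),\qquad J_k>0.$$
Apply (T4) to the leading blocks, let $n\to\infty$, and average over anchors. ∎

### C.6 Proof of Theorem 5

Stereographic projection $g$ satisfies
$$|g(x+u)-g(x)|^2=\frac{4|u|^2}{(1+|x|^2)(1+|x+u|^2)}.$$
Thus $Dg^*Dg$ is a positive multiple of $I$, and the priors coincide. Level sets of this distance are spheres or hyperplanes, so there are no ties. For $\alpha>2$, Theorem 4(c) gives $M^*=1$.

Let $1<\alpha<2$ and $\beta=1/(\alpha-1)>1$. Fix a typical anchor $x$. Constants below may depend on $x$ and $\alpha$.

**The scale of small balls.** We first verify the standard estimate $-\log F(r)\asymp r^{-\beta}$. Bounding the density of the first $n$ coordinates by its maximum gives
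$$F(r)\le(ern^{\alpha-1})^{n/2}.$$
Taking $n=\lfloor(e^2r)^{-\beta}\rfloor$ proves one direction.

For the other, put $z_i=x_i/\sqrt{\lambda_i}$. The law of large numbers gives $\sum_{i\le n}z_i^2=O(n)$, and hence $\sum_{i>n}x_i^2=O(n^{1-\alpha})$. By Markov's inequality, $|u_{>n}|^2=O(n^{1-\alpha})$ with probability at least $1/2$. For $i\le n$,
$$\mu(u_i^2\le\lambda_n)\gtrsim(i/n)^{\alpha/2}e^{-z_i^2}.$$
Multiplying these bounds gives $F(O(n^{1-\alpha}))\ge e^{-O(n)}$, as needed.

For a large constant $A$, the estimate, log-concavity and $\Delta_h=o(r_h)$ give
$$r_h^{-\beta}=O\big(\log F(Ar_h)-\log F(r_h)\big)=O(r_h/\Delta_h).$$
Since $\beta>1$, it follows that $r_h/\sqrt{\Delta_h}\to\infty$.

**The two balls separate.** We have $B_Y(h)=\{|u|^2\le t(1+|x+u|^2)\}$ for some $t$. This set contains $\{|u|^2\le t\}$, so $t\le r_h\to0$. It is also contained in $\{|u|^2\le O(t)\}$, so $t\asymp r_h$. Completing the square shows that $B_Y(h)$ is a Euclidean ball centered at $u=tx/(1-t)$. The first coordinate $\delta$ of this center satisfies $|\delta|\asymp r_h\gg\sqrt{\Delta_h}$.

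Fix $s>0$ and consider the slab $\{|u_1|\le s\sqrt{\Delta_h}\}$. By Lemma 5, it contains all but a fraction $O(s^{-2})$ of the mass of $B_X(h)$.

Every chord of $B_Y(h)$ parallel to $e_1$ is centered at $u_1=\delta$. If it meets the slab, its length is at least $2(|\delta|-s\sqrt{\Delta_h})$. The density of $u_1$ is asymptotically constant on these chords, so the slab contains a fraction $o(1)$ of the mass of $B_Y(h)$.

Letting $h\to0$ and then $s\to\infty$ gives $C(h,h)=o(h)$. By monotonicity, $C(ha,hb)=o(h)$ for all $a,b$. Lemma 1 yields $M^*=0$. ∎

## D Additional Proofs

### D.1 Proof of Lemma 3

By (T5), $t\mapsto\mu(A_t)$ is log-concave. Hence $\mu(A_{\rho-y})\le0.9^{\,y/\Delta}\mu(A_\rho)$ for $y\ge\Delta$.

Let compact sets $E,E'\subset A_\rho$ be at distance at least $t$. Strong convexity gives $(E+E')/2\subset A_{\rho-\sigma t^2/4}$. By (T5),
$$P(E)P(E')\le0.9^{\,\sigma t^2/(2\Delta)}\qquad\text{whenever }\sigma t^2\ge4\Delta.$$
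By inner regularity, this applies to the sublevel and superlevel sets of a 1-Lipschitz function. So every such function has mean absolute deviation $\lesssim\sqrt{\Delta/\sigma}$ from its median.

The finite-dimensional marginals of $P$ inherit this bound and have log-concave densities. Apply (T6) to $\psi(u_{\le j},0)$, and let $j\to\infty$ using bounded convergence. Linear functions $\psi$ give the covariance bound. ∎

### D.2 Proof of Lemma 4

Let $G(t)=\mu(|u_{>n}|^2\le t)$, which is log-concave. Put $r=r_h$, and define $\delta$ by $G(r+\delta)=eG(r)$. Then $\delta\to0$. We first show that
$$G(r+y\delta)/G(r)\to e^y\qquad(y\in\mathbb R). \tag{11}$$

Fix $j\ge2$. The densities of $u_{n+1},\dots,u_{n+j}$ are continuous and positive at $0$. Integrating them out gives, as $t\to0$,
$$G(t)^{2/j}\sim\text{const}\cdot\big\|(t-|u_{>n+j}|^2)_+\big\|_{L^{j/2}}.$$
The right side is convex in $t$. Extrapolating from $r$ and $r+\delta$, we obtain for $y\notin(0,1)$ and large $j$
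$$\liminf_{h\to0}\frac{G(r+y\delta)}{G(r)}\ge\big(1+y(e^{2/j}-1)\big)^{j/2}.$$
This lower bound tends to $e^y$ as $j\to\infty$, while log-concavity bounds the ratio above by $e^y$. For $y\in(0,1)$ both inequalities reverse. This proves (11). The ratio is also always at most $e^{y+1}$.

Let $p_0$ be the density of $u_{\le n}$ at $0$. Take $s,t\in(-\infty,\infty]$, not both infinite, and substitute $u_{\le n}=\sqrt\delta\,v$. By (11) and dominated convergence,
$$\mu(|u|^2\le r+s\delta,\ D\le r+t\delta)\sim p_0\delta^{n/2}G(r)\int_{\mathbb R^n}\min\big(e^{s-|v|^2},e^{t-\langle v,Sv\rangle}\big)\,dv.$$
The choice $(s,t)=(0,\infty)$ shows that the prefactor is asymptotic to $h\pi^{-n/2}$. The two marginal cases and monotonicity then give $\delta\sim\Delta_h$ and
$$r_{ha}=r+(\log a+o(1))\delta,\qquad\rho_{hb}=r+\big(\log b+\tfrac12\log\det S+o(1)\big)\delta.$$
Substituting these values proves the first limit. It also identifies the second as $\Lambda_{N(0,I/2),N(0,S^{-1}/2)}(a,b)$, and the map $(2S)^{1/2}$ puts this in the stated form.

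The final assertions follow by taking $S=I$. In particular, $F(r_h+y\Delta_h)$ is eventually positive for every negative $y$, so $\Delta_h=o(r_h)$. ∎

### D.3 Proof of Lemma 5

Write $r=r_h$ and $\Delta=\Delta_h$. By symmetry, assume $x_i\ge0$. Under $P_h$, the density of $u_i$ is proportional to
$$e^{-V_i(x_i+t)}\,\mu\Big(\sum_{j\ne i}u_j^2\le r-t^2\Big).$$
The second factor is non-increasing in $|t|$. Reflecting about $t=0$ and about $t=-x_i$ shows that the median is $-s$ for some $s\in[0,x_i]$.

Translation by $se_i$ maps $B_X(h)\cap\{u_i\le-s\}$ into $\{|u|^2\le r-s^2\}$. By convexity of $V_i$, it multiplies the density by at least $e^{-sV_i'(x_i)}$. Together with (6), this gives
$$\tfrac12h\,e^{-x_iV_i'(x_i)}\le F(r-s^2)\le h\,e^{-s^2/\Delta}.$$
Hence $s^2\le\Delta w_i$. Lemma 3 gives $\operatorname{Var}_{P_h}u_i\lesssim\Delta$, and a mean is within one standard deviation of a median. This proves the first claim.

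Reweighting by a non-increasing function of $u_i^2$ cannot increase the mean of $u_i^2$. So also $\mathbb E_{P_h}u_i^2\le\lambda_i+x_i^2$. Combining the two bounds,
$$\frac{\mathbb E_{P_h}u_i^2}{\sqrt\Delta}\lesssim\min\Big\{\sqrt\Delta\,w_i,\ \sqrt{w_i(\lambda_i+x_i^2)}\Big\}.$$
The second entry has mean at most $2\sqrt{\lambda_i}$ over anchors, so it is almost surely summable in $i$. Dominated convergence gives $\mathbb E_{P_h}|u|^2=o(\sqrt\Delta)$. Finally, integrating (6) gives $r\le\mathbb E_{P_h}|u|^2+\Delta$. ∎

### D.4 Proof of Lemma 6

Put $a=m_h/\sqrt{\Delta_h}$. Lemma 5 gives $a_i^2\lesssim w_i$. By symmetry, changing the sign of $x_i$ changes the sign of $a_i$ and fixes every other $a_j$. All estimates below are uniform in $h$.

In case (b), $\mathcal A$ is empty or $T$ is constant. Orthogonality then gives $\mathbb E|T_n'a|^2\lesssim\|T_n'\|_{HS}^2\to0$.

In case (c), $T$ depends on the same signs as $a$. We restore orthogonality by freezing $T$ on dyadic blocks of coordinates. For every $x\in\ell^2$, define
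$$W(x)=Dg(x)^*Dg(x)-\Big(\limsup_i|Dg(x)e_i|^2\Big)I.$$
Let $W_n'$ be $W$ minus its leading $n\times n$ block. It is Lipschitz in operator norm, with a constant $\ell$ independent of $n$. On $\mathcal A$ we have $T_n'=cW_n'$, with $c=c(x)$ finite. So it suffices to show that $\mathbf 1_{\mathcal A}W_n'(x)a\to0$ in probability, uniformly in $h$.

Let $I_b=[2^b,2^{b+1})$. Let $x^b$ be $x$ with all coordinates $i\ge2^b$ set to zero, and put
$$s_b^2=2^b\,\mathbb E|x-x^b|^2=2^b\sum_{i\ge2^b}\lambda_i.$$
Monotonicity of $(\lambda_i)$ and Cauchy condensation give
$$\sum_bs_b\le\sum_b2^{b/2}\sum_{j\ge b}2^{j/2}\sqrt{\lambda_{2^j}}\lesssim\sum_j2^j\sqrt{\lambda_{2^j}}<\infty.$$
For $i\in I_b$, set $v_i=W_n'(x^b)e_i$, which depends only on $x_1,\dots,x_{i-1}$. Fix $b_0$, let $i_0=2^{b_0}$, and decompose
$$W_n'(x)a=W_n'(x)a_{<i_0}+\sum_{b\ge b_0}\big(W_n'(x)-W_n'(x^b)\big)a_{I_b}+\sum_{b\ge b_0}\sum_{i\in I_b}a_iv_i.$$

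*First term.* On $\mathcal A$ we have $\|W_n'(x)\|_{HS}\to0$, while $\mathbb E|a_{<i_0}|^2\lesssim i_0$. So for fixed $b_0$, this term tends to $0$ in probability on $\mathcal A$.

*Second term.* By Cauchy–Schwarz, its expected norm is $\lesssim\ell\sum_{b\ge b_0}s_b$, uniformly in $n$.

*Third term.* Fix $\delta>0$, and let $\chi_i=\mathbf 1\{\sum_{j=i_0}^i|v_j|^2\le\delta\}$. The vectors $a_i\chi_iv_i$ are orthogonal in $L^2$, as is seen by changing the sign of the coordinate with the larger index. Since $w_i$ is independent of $\chi_iv_i$,
$$\mathbb E\Big|\sum_{i\ge i_0}a_i\chi_iv_i\Big|^2\lesssim\mathbb E\sum_{i\ge i_0}\chi_i|v_i|^2\le\delta.$$
The truncated sum equals the third term unless $\sum_{i\ge i_0}|v_i|^2>\delta$. To control this event, note that
$$\sum_{i\ge i_0}|v_i|^2\le2\|W_n'(x)\|_{HS}^2+2\ell^2\sum_{b\ge b_0}2^b|x-x^b|^2.$$
The first summand tends to $0$ on $\mathcal A$. The second has mean $2\ell^2\sum_{b\ge b_0}s_b^2$.

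Choose $\delta$ small, then $b_0$ large, then $n$ large. On $\mathcal A$, all three terms are then arbitrarily small outside an event of arbitrarily small probability. ∎
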